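# Sharp residual rates of a third-order dynamical system with vanishing damping for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Vuong obtained the rate $\mathcal O(1/t^3)$ for convex minimization from a third-order system with vanishing damping, in which the gradient is evaluated at an extrapolated point. We determine how far this rate extends to equations $U(x)=0$ in Hilbert spaces, assuming that the extrapolation coefficients are nonnegative and that the unforced system converges. We characterize the coefficients that keep the extrapolated point bounded for every cocoercive operator. For all of them, we find the exact order of the worst-case residual at that point for cocoercive, monotone Lipschitz and quasi-cocoercive Lipschitz operators. This gives a necessary and sufficient condition for the rate $\mathcal O(1/t^3)$ in the first two classes. At a corner of the resulting region, the exact order is $(\log t)^{1/4}/t^3$. At the trajectory itself, no nontrivial extrapolation of this form gives a worst-case residual below order $t^{-3/2}$. Several of the counterexamples are infinite-dimensional.

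## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $U:\mathcal H\to\mathcal H$ is a Lipschitz operator with a nonempty zero set $Z(U)$. The problem is to solve

$$U(x)=0. \tag{1.1}$$

Three kinds of operators arise in applications. Smooth convex minimization and forward-backward splitting give **cocoercive** operators. Smooth convex-concave saddle problems give **monotone** operators. Forward-backward-forward splitting gives **quasi-cocoercive** operators, which need only be cocoercive relative to their zeros [6, Section 5].

### 1.1 Motivation and earlier work

We study the system

$$x'''(t)+\frac{\nu_2}{t}x''(t)+\frac{\nu_1}{t^2}x'(t)+U(\phi_x(t))=0,\qquad \phi_x(t)=x(t)+\xi_1tx'(t)+\xi_2t^2x''(t), \tag{1.2}$$

for $t\ge1$. A different positive initial time, or a positive factor in front of $U$, can be removed by rescaling.

For $U=\nabla f$ with $f$ convex, Attouch, Chbani and Riahi [1, 2] introduced instances of (1.2) with $\xi_2=0$. Hai and Vuong [6, Section 6] introduced the general form and proved $f(\phi_x(t))-\min f=\mathcal O(t^{-3})$ for two families of coefficients. One family has $\xi_2=0$. The other is

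$$\xi_2>0,\qquad \nu_1=\frac{\xi_1+1}{\xi_2},\qquad \nu_2=\frac{\xi_1}{\xi_2}+2. \tag{1.3}$$

For the general equation (1.1), they use nonvanishing damping and obtain a rate only under strong monotonicity relative to $Z(U)$. This leaves open what their fast system can do for (1.1).

The closest results concern systems of lower order. The flow $\dot q+U(q)=0$ has residual $\mathcal O(\tau^{-1/2})$ at time $\tau$ when $U$ is cocoercive [3]. Suh, Park and Ryu [14] added a fixed anchor with weight $a/\tau$ and obtained the sharp order $\tau^{-\min\{1,a\}}$ for monotone operators; see also [5, 16]. Boţ, Csetnek and Nguyen [4] obtained $o(1/(t\beta(t)))$ from a second-order system containing $\beta(t)\frac{d}{dt}U(x(t))$.

Cubic decay is therefore already available through time scaling, and we claim no gain in oracle complexity. Our subject is the exact performance of (1.2). We will write it as an anchored flow whose anchor is driven by the trajectory. This feedback can cause divergence or a logarithmic loss.

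### 1.2 Our contributions

Set

$$p_1=\nu_2-3,\qquad p_0=\nu_1-\nu_2+2,\qquad b=\xi_1-\xi_2.$$

The following assumption is in force throughout.

**Assumption 1.1.** $\xi_1,\xi_2\ge0$ and $p_0,p_1>0$.

The condition $p_0,p_1>0$ says exactly that all trajectories converge when $U=0$. The results depend on two numbers, the second defined for $\xi_2>0$:

$$\gamma=bp_0-p_1,\qquad \delta=p_1-\frac b{\xi_2}=\nu_2-2-\frac{\xi_1}{\xi_2}.$$

We call the coefficients **admissible** if $\xi_2>0$, $\gamma\ge0$ and $\delta\ge0$. The family (1.3) is the corner $\gamma=\delta=0$.

- **Boundedness.** The curve $\phi_x$ is bounded for all cocoercive operators on all Hilbert spaces if and only if the coefficients are admissible (Theorem 3.2).

- **Exact rates.** For admissible coefficients, the worst case of $\|U(\phi_x(t))\|$ has the following order (Theorem 4.1). For Lipschitz quasi-cocoercive operators it does not tend to zero.

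| Coefficients | Monotone Lipschitz | Cocoercive |
|---|---|---|
| $0\le\delta<3$ | $t^{-\delta}$ | $t^{-(3+\delta)/2}$ |
| $\delta=3,\ \gamma=0$ | $t^{-3}(\log t)^{1/4}$ | $t^{-3}(\log t)^{1/4}$ |
| $\delta=3,\ \gamma>0$, or $\delta>3$ | $t^{-3}$ | $t^{-3}$ |

- **A nonlinear obstruction.** If $\xi_1>\xi_2>0$, $\delta>3$ and $\gamma<0$, the residual at $\phi_x$ is $\mathcal O(t^{-3})$ for every bounded linear monotone operator. Nevertheless, a nonlinear cocoercive operator drives $x(t)$ to infinity (Theorem 3.2 and Proposition 4.4).

- **A barrier for the trajectory.** If $(\xi_1,\xi_2)\ne(0,0)$, the worst case of $\|U(x(t))\|$ is at least of order $t^{-3/2}$, already for cocoercive operators on $\mathbb R^3$. This order is attained by admissible coefficients satisfying the conditions on $\xi_1,\xi_2$ in [6, Theorem 6.2(ii)] (Theorem 5.1).

Section 2 collects the tools. Section 3 treats boundedness and weak convergence, Section 4 the residual at $\phi_x$, and Section 5 the residual at $x$. Two lemmas are proved in the Appendix.

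## 2 Preliminaries

### 2.1 Operators

Fix $L>0$. We regard complex Hilbert spaces as real ones by taking the real part of the inner product.

**Definition 2.1.** Among the $L$-Lipschitz operators with a zero, on arbitrary real Hilbert spaces, we distinguish three classes.

1. $\mathcal M$ (monotone): $\langle U(x)-U(z),x-z\rangle\ge0$ for all $x,z$.
2. $\mathcal C$ (cocoercive): $\langle U(x)-U(z),x-z\rangle\ge L^{-1}\|U(x)-U(z)\|^2$ for all $x,z$.
3. $\mathcal Q$ (quasi-cocoercive): the inequality in item 2 holds for all $x$ and all $z\in Z(U)$.

Thus $\mathcal C\subset\mathcal M\cap\mathcal Q$. For these operators, (1.2) has a unique global $C^3$ solution for all initial data. For a class $\mathcal K$, define

$$W_{\mathcal K}(T)=\sup\|U(\phi_x(T))\|,\qquad \widetilde W_{\mathcal K}(T)=\sup\|U(x(T))\|.$$

The suprema run over $U\in\mathcal K$, $x_*\in Z(U)$ and trajectories satisfying

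$$\|x(1)-x_*\|+\|x'(1)\|+\|x''(1)\|\le1. \tag{2.1}$$

Each class is invariant under $U\mapsto\rho^{-1}U(x_*+\rho\,\cdot)$. In upper bounds we therefore assume $x_*=0$ and (2.1). In lower bounds it suffices to use uniformly bounded initial data. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $L$ and the coefficients.

**Lemma 2.2.** Suppose that $\|\phi_x(t)\|$ is unbounded as $t\ge1$, $U\in\mathcal C$ and the trajectory vary, subject to (2.1) with $x_*=0$. Then it is unbounded along one trajectory of one operator in $\mathcal C$. The same holds for $t^3\|U(\phi_x(t))\|$.

*Proof.* Choose instances $(U_n,x_n)$ on which the quantity exceeds $4^n$. On the Hilbert direct sum, the operator $(z_n)_n\mapsto(2^{-n}U_n(2^nz_n))_n$ belongs to $\mathcal C$ and has the trajectory $(2^{-n}x_n)_n$. ∎

### 2.2 Logarithmic time

Put $s=\log t$, $u(s)=x(t)$ and $y(s)=\phi_x(t)$. From now on, dots and $D$ denote derivatives in $s$. System (1.2) becomes

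$$P(D)u+e^{3s}U(y)=0,\qquad y=Q(D)u, \tag{2.2}$$

where

$$P(\zeta)=\zeta(\zeta^2+p_1\zeta+p_0),\qquad Q(\zeta)=1+b\zeta+\xi_2\zeta^2.$$

In our nonlinear examples we prescribe a smooth curve $u$ and then find the operator. The *points* and *values* of $u$ are

$$y=Q(D)u,\qquad v=-e^{-3s}P(D)u.$$

For $r<s$ we write $h=s-r$ and $\Delta g=g(s)-g(r)$. The next lemma uses the standard interpolation argument for cocoercive operators; see [13].

**Lemma 2.3.** Let $u$ be smooth on $I=[0,S]$ or $I=[0,\infty)$. Suppose that, for some $\omega>0$,

$$\langle\Delta v,\Delta y\rangle\ge\omega\|\Delta v\|^2,\qquad \langle v,y\rangle\ge\omega\|v\|^2\qquad\text{on }I. \tag{2.3}$$

Put $\vartheta=\min\{1,(\omega L)^{1/3}\}$. There are $U\in\mathcal C$ with $U(0)=0$ and a trajectory of (1.2) such that

$$x(t)=u(s),\quad \phi_x(t)=y(s),\quad U(\phi_x(t))=\vartheta^3v(s)\qquad (t=e^s/\vartheta,\ s\in I).$$

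Its initial data are bounded by $C_\omega(\|u(0)\|+\|\dot u(0)\|+\|\ddot u(0)\|)$.

*Proof.* Define $U(y(s))=\vartheta^3v(s)$ and $U(0)=0$. By (2.3), this map is well defined and $1/L$-cocoercive, so $\mathrm{Id}-\frac2LU$ is nonexpansive. By the Kirszbraun–Valentine theorem [15], a nonexpansive map on a subset of a Hilbert space has a nonexpansive extension to the whole space. This gives $U\in\mathcal C$.

The stated curve solves (1.2) starting at $t=1/\vartheta$. Continue it backward to $t=1$ and apply Grönwall's inequality. ∎

### 2.3 Two families of test curves

Define the entire functions

$$X(w)=\sum_{k\ge0}a_kw^k,\qquad Y(w)=\sum_{k\ge0}Q(3k)a_kw^k,\qquad a_k=(-1)^k\prod_{j=1}^k\frac{Q(3j-3)}{P(3j)}.$$

All their Taylor coefficients are nonzero, because $Q(3k)=1+3k\xi_1+3k(3k-1)\xi_2>0$. Substitution in (2.2) shows that the operator $U(z)=\lambda z$ on $\mathbb C$ has the trajectory

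$$x(t)=X(\lambda t^3),\qquad \phi_x(t)=Y(\lambda t^3). \tag{2.4}$$

The initial data are bounded uniformly for $|\lambda|\le L$. The operator belongs to $\mathcal C$ if $|\lambda|^2\le L\operatorname{Re}\lambda$.

**Lemma 2.4.**

(i) If $\xi_2=0$, then $Y$ is unbounded on the line $\operatorname{Re}w=1$.

(ii) If $\xi_1>\xi_2>0$ and $\delta<3$, then $|Y(w)|\asymp|w|^{-\delta/3}$ as $\operatorname{Im}w\to+\infty$ in the strip $0\le\operatorname{Re}w\le1$.

The second family consists of slow spirals with a continuum of frequencies. Spirals with finitely many frequencies were used for the heavy-ball flow in [12]. In the complex $L^2$ space of the standard Gaussian measure, let $\psi(s)$ be the function $\varrho\mapsto e^{i\eta\varrho s}$. Then

$$\langle\psi(r),\psi(s)\rangle=A(s-r),\qquad A(h)=e^{-\eta^2h^2/2}.$$

**Lemma 2.5.** There are $K>0$ and $\eta_0\in(0,1)$, depending only on the coefficients, with the following property. Suppose that

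$$0<\eta\le\eta_0,\qquad|\sigma|\le\eta^2,\qquad p_0\sigma+\gamma\eta^2\le-K\eta^4. \tag{2.5}$$

Then the points and values of $u(s)=e^{\sigma s}\psi(s)$ satisfy, for all $r<s$,

$$\langle\Delta v,\Delta y\rangle\ge c\,e^{(2\sigma-3)r}\eta^2\min\{h,\eta\}^2,\qquad \langle v(r),y(r)\rangle\ge e^{(2\sigma-3)r}\eta^4, \tag{2.6}$$

$$\|\Delta v\|\le Ce^{(\sigma-3)r}\min\{h,1\},\qquad\|v(r)\|\le Ce^{(\sigma-3)r}. \tag{2.7}$$

Both lemmas are proved in the Appendix.

## 3 Boundedness and weak convergence

For $\xi_2>0$ and real $\omega$ we have $\operatorname{Re}\big(P(i\omega)\overline{Q(i\omega)}\big)=\gamma\omega^2+\xi_2\delta\omega^4$. Admissibility is thus a positive-realness condition, and its sufficiency is an instance of the classical passivity argument [8, Chapters 6–7]. We need the energy explicitly.

**Proposition 3.1.** Let the coefficients be admissible. For $z\in\mathcal H$, define $\mathcal E_z$ by

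$$2\mathcal E_z=\frac{\|\ddot u+p_1\dot u+p_0(u-z)\|^2}{p_0}+\frac{\gamma}{p_0p_1}\big(\|\ddot u+p_1\dot u\|^2+p_0\|\dot u\|^2\big)+\frac{\xi_2\delta}{p_1}\big(\|\ddot u\|^2+p_0\|\dot u\|^2\big).$$

Then

$$\dot{\mathcal E}_z+\gamma\|\dot u\|^2+\xi_2\delta\|\ddot u\|^2=-e^{3s}\langle U(y),y-z\rangle. \tag{3.1}$$

If $U\in\mathcal M\cup\mathcal Q$ and (2.1) holds with $x_*=0$, then

$$\|u\|+\|\dot u\|+\|\ddot u\|+\|y\|\le C, \tag{3.2}$$

$$\int_0^\infty\big(\gamma\|\dot u\|^2+\delta\|\ddot u\|^2\big)\,ds\le C. \tag{3.3}$$

*Proof.* Comparing coefficients gives

$$y-z=\frac{\ddot u+p_1\dot u+p_0(u-z)}{p_0}+\frac\gamma{p_0p_1}(\ddot u+p_1\dot u)+\frac{\xi_2\delta}{p_1}\ddot u.$$

Take the inner product with $P(D)u$, which is the derivative of $\ddot u+p_1\dot u+p_0(u-z)$. We also have

$$\langle P(D)u,\ddot u+p_1\dot u\rangle=\tfrac12D\big(\|\ddot u+p_1\dot u\|^2+p_0\|\dot u\|^2\big)+p_0p_1\|\dot u\|^2,$$

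$$\langle P(D)u,\ddot u\rangle=\tfrac12D\big(\|\ddot u\|^2+p_0\|\dot u\|^2\big)+p_1\|\ddot u\|^2.$$

This proves (3.1). For $z=0$ its right side is nonpositive, which gives (3.3) and $\mathcal E_0\le C$.

If $(\gamma,\delta)\ne(0,0)$, then $\mathcal E_0$ is positive definite in $(u,\dot u,\ddot u)$, and (3.2) follows. Otherwise $2\mathcal E_0=p_0\|y\|^2$. In that case (3.2) follows from the equation $\xi_2\ddot u+b\dot u+u=y$, which is stable because $b\ge p_1/p_0>0$. ∎

**Theorem 3.2.** Under Assumption 1.1, the following statements are equivalent. Items (ii)–(iv) refer to all trajectories.

(i) The coefficients are admissible.

(ii) $\phi_x$ is bounded for every $U\in\mathcal M\cup\mathcal Q$.

(iii) $\phi_x(t)$ converges weakly to a zero of $U$ for every $U\in\mathcal C$.

(iv) $\phi_x$ is bounded for every $U\in\mathcal C$.

If they fail, then $t^3\|U(\phi_x(t))\|$ is unbounded for some trajectory of some $U\in\mathcal C$. If $\gamma<0$, there is a trajectory of an operator in $\mathcal C$ such that, for some $\sigma>0$,

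$$\|x(t)\|\asymp\|\phi_x(t)\|\asymp t^3\|U(\phi_x(t))\|\asymp t^\sigma\qquad(t\to\infty). \tag{3.4}$$

*Proof.* Proposition 3.1 gives (i)⇒(ii). Each of (ii) and (iii) implies (iv).

For (i)⇒(iii), we use the upper bounds of Section 4.1, which depend only on Proposition 3.1. They give $U(y(s))\to0$. Since $U$ is maximally monotone, every weak cluster point of $y$ is a zero.

Let $z_1,z_2$ be two such points and put $g=\langle u,z_1-z_2\rangle$. As in [7], we subtract the two convergent energies $\mathcal E_{z_1}$ and $\mathcal E_{z_2}$. This shows that $\ddot g+p_1\dot g+p_0g$ converges. Since $p_0,p_1>0$, the function $g$ converges and $\dot g,\ddot g\to0$. Hence $\langle y,z_1-z_2\rangle$ converges, which forces $z_1=z_2$.

It remains to construct the examples when (i) fails.

*Case $\gamma<0$.* Fix $\eta$ so small that (2.5) holds with $\sigma=\eta^3$. By (2.6) and (2.7), the curve $e^{\sigma s}\psi(s)$ satisfies (2.3) on $[0,\infty)$ for some $\omega>0$. The norms of $u$, $y$ and $e^{3s}v$ are positive constants times $e^{\sigma s}$. Lemma 2.3 gives (3.4).

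*Case $\gamma\ge0$.* Here $b>0$, and either $\xi_2=0$ or $\delta<0$. By Lemma 2.4, $Y$ is unbounded on $\operatorname{Re}w=1$. For $w$ on this line and $T$ large, multiplication by $\lambda=w/T^3$ belongs to $\mathcal C$. The trajectory (2.4) satisfies

$$T^3|U(\phi_x(T))|=|wY(w)|\ge|Y(w)|=|\phi_x(T)|.$$

Lemma 2.2 completes the proof. ∎

## 4 Exact rates at the extrapolated point

**Theorem 4.1.** Let Assumption 1.1 hold and let the coefficients be admissible. The following hold as $T\to\infty$.

(i) If $0\le\delta<3$, then $W_{\mathcal M}(T)\asymp T^{-\delta}$ and $W_{\mathcal C}(T)\asymp T^{-(3+\delta)/2}$.

(ii) If $\delta=3$ and $\gamma=0$, then $W_{\mathcal M}(T)\asymp W_{\mathcal C}(T)\asymp T^{-3}(\log T)^{1/4}$.

(iii) If $\delta\ge3$ and $(\delta,\gamma)\ne(3,0)$, then $W_{\mathcal M}(T)\asymp W_{\mathcal C}(T)\asymp T^{-3}$.

(iv) In all cases, $W_{\mathcal Q}(T)\asymp1$.

### 4.1 Proof of the upper bounds

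The upper bound in (iv) follows from (3.2). Let $U\in\mathcal M$. Differentiating $y=Q(D)u$ and using (2.2) gives

$$\dot y+\delta y+\xi_2e^{3s}U(y)=m,\qquad m=\delta u+(1-\xi_2p_0+b\delta)\dot u. \tag{4.1}$$

By (3.2), $m$ and $\dot m$ are bounded. Set

$$\tau=\frac{\xi_2t^3}3,\qquad \tau_0=\frac{\xi_2}{3},\qquad a=\frac\delta3,\qquad q(\tau)=y(s),\qquad N(\tau)=U(q(\tau)).$$

In this subsection primes denote derivatives in $\tau$. Equation (4.1) reads

$$q'+N+\frac a\tau q=f,\qquad f=\frac{m}{3\tau},\qquad\|f\|\le\frac C\tau,\qquad\|f'\|\le\frac C{\tau^2}. \tag{4.2}$$

In particular $\|N+q'\|\le C/\tau$, so it suffices to estimate $q'$. The functions $N$ and $q'$ are locally Lipschitz. Differentiating (4.2), we obtain almost everywhere

$$\frac12\big(\|q'\|^2\big)'+\langle N',q'\rangle+\frac a\tau\|q'\|^2\le\frac C{\tau^2}\|q'\|. \tag{4.3}$$

Here $\langle N',q'\rangle\ge0$. If $U\in\mathcal C$, then $\langle N',q'\rangle\ge L^{-1}\|N'\|^2$.

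**Step 1: monotone operators, $\delta\ne3$.** This step parallels the fixed-anchor analysis in [14]. By (4.3), $(\tau^a\|q'\|)'\le C\tau^{a-2}$. Also $\|q'(\tau_0)\|\le C$. Hence $\|q'\|\le C\tau^{-\min\{1,a\}}$, and

$$\|U(\phi_x(t))\|\le Ct^{-\min\{3,\delta\}}.$$

**Step 2: monotone operators, $\delta=3$.** Apply $D-3$ to (4.1):

$$\ddot y+\xi_2e^{3s}D\big(U(y)\big)=\dot m-3m+9y.$$

The terms in $u$ on the right cancel, so the right side equals $n_1\dot u+n_2\ddot u$ for constants $n_1,n_2$. Take the inner product with $\dot y=\dot u+b\ddot u+\xi_2D^3u$ and use monotonicity:

$$\tfrac12D\|\dot y\|^2\le\xi_2D\Big(n_1\langle\dot u,\ddot u\rangle+\tfrac{n_2}2\|\ddot u\|^2\Big)+C\big(\|\dot u\|^2+\|\ddot u\|^2\big).$$

By (3.2) and (3.3),

$$\|\dot y(s)\|^2\le C+C\int_0^s\|\dot u\|^2.$$

If $\gamma>0$, the integral is bounded. If $\gamma=0$, integration by parts and the Cauchy–Schwarz inequality give

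$$\int_0^s\|\dot u\|^2=\big[\langle u,\dot u\rangle\big]_0^s-\int_0^s\langle u,\ddot u\rangle\le C(1+\sqrt s).$$

By (4.1), $e^{3s}\|U(y)\|\le C(1+\|\dot y\|)$. This proves both upper bounds for $\delta=3$.

**Step 3: cocoercive operators, $0\le\delta<3$.** We first bound displacements. For $h\ge\tau_0$, let $g(\tau)=\|q(\tau+h)-q(\tau)\|$. Subtract (4.2) at the two times and use monotonicity to get

$$g'\le-\frac a\tau g+\frac{Ch}{\tau^2}.$$

Since $g(h)\le C$ and $a<1$, integration from $\tau=h$ yields

$$\|q(\tau+h)-q(\tau)\|\le C(h/\tau)^a\qquad(\tau\ge h\ge\tau_0). \tag{4.4}$$

Next we compare the velocity with a difference quotient. Let $\Theta$ be large, let $\tau_0\le h\le\Theta/4$, and put $M=\|q'(\Theta/4)\|+1/\Theta$. By (4.3), $\|q'\|'\le C\tau^{-2}$, so $\|q'\|\le CM$ on $[\Theta/4,\Theta]$. Integrating (4.3) then gives

$$\int_{\Theta/4}^\Theta\|N'\|^2\le CM^2.$$

By averaging, there is $\tau_1\in[\Theta/2,\Theta]$ with $\int_{\tau_1-h}^{\tau_1}\|N'\|^2\le ChM^2/\Theta$. On $[\tau_1-h,\tau_1]$, the oscillation of $N$ is therefore at most $Ch\Theta^{-1/2}M$. The oscillation of $q'$ exceeds this by at most $C/\Theta$. By (4.4), the mean of $q'$ over this interval has norm at most $Ch^{a-1}\Theta^{-a}$. Since $\|q'(\Theta)\|\le\|q'(\tau_1)\|+C/\Theta$, we conclude that

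$$\|q'(\Theta)\|\le C\big(h^{a-1}\Theta^{-a}+\Theta^{-1}+h\Theta^{-1/2}M\big).$$

Choose $h=\varepsilon\sqrt\Theta$ with $C\varepsilon\le1/8$, and put $\theta=(1+a)/2<1$. For all large $\Theta$,

$$\Theta^\theta\|q'(\Theta)\|\le C+\tfrac12(\Theta/4)^\theta\|q'(\Theta/4)\|.$$

Step 1 controls any fixed initial interval. Iteration now gives $\|q'(\tau)\|\le C\tau^{-\theta}$, and hence $\|U(\phi_x(t))\|\le Ct^{-(3+\delta)/2}$. ∎

### 4.2 Proof of the lower bounds

**Parts (i) and (iii).** We use the trajectories (2.4). For (iii), fix $w>0$ with $Y(w)\ne0$ and take $\lambda=w/T^3$. The residual at time $T$ is $|wY(w)|T^{-3}$.

For (i), the choice $\lambda=iL$ and Lemma 2.4 give $W_{\mathcal M}(T)\ge cT^{-\delta}$. Now take $\lambda=w/T^3$ with $w=1+i\sqrt{L/2}\,T^{3/2}$. For large $T$ this operator belongs to $\mathcal C$, and its residual is

$$T^{-3}|wY(w)|\asymp T^{-3}\,T^{\frac32(1-\delta/3)}=T^{-(3+\delta)/2}.$$

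**Part (ii).** Let $\delta=3$, $\gamma=0$, and let $S$ be large. We construct a curve $u=(u_0,u_1,u_2)$ with three orthogonal components. A slow spiral $u_1$ satisfies the monotonicity inequality strictly. Its surplus allows a fast oscillation $u_2$ to be amplified gradually. The scalar $u_0$ supplies cocoercivity for the slow part. We write $y_j,v_j$ for the points and values of $u_j$, and consider $0\le r\le S$ and $s>r$.

*The slow spiral.* Take $\eta=S^{-1/4}$, $\sigma=-K/(p_0S)$ and $u_1=e^{\sigma s}\psi$. Condition (2.5) holds for large $S$. Since $e^{2\sigma r}\ge c$, Lemma 2.5 gives

$$\langle\Delta v_1,\Delta y_1\rangle\ge c\,e^{-3r}\eta^2\min\{h,\eta\}^2. \tag{4.5}$$

*The scalar.* Fix $\mu\in(0,1)$ so small that $P(-\mu)<0<Q(-\mu)$, and put $u_0=e^{-\mu s}$. Then $y_0$ and $v_0$ are positive multiples of $e^{-\mu s}$ and $e^{-(3+\mu)s}$. Together with (2.7), this gives

$$\Delta v_0\,\Delta y_0\ge c\,e^{-6r}\min\{h,1\}^2\ge c\big(|\Delta v_0|^2+\|\Delta v_1\|^2\big). \tag{4.6}$$

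*The fast oscillation.* Set

$$\ell=e^{-3S/2},\qquad\lambda=\ell^2+i\ell,\qquad w(s)=\xi_2\lambda e^{3s},\qquad g(s)=w^{-3}e^{-w/3}.$$

Since $Dw=3w$, we have

$$Dg=-(w+9)g,\quad D^2g=(w^2+15w+81)g,\quad D^3g=-(w^3+18w^2+171w+729)g.$$

Thus $\big(P(D)+\lambda e^{3s}Q(D)\big)g$ is $g$ times a polynomial in $w$. Its cubic coefficient vanishes, and its quadratic coefficient is $-18+p_1+15-b/\xi_2=\delta-3=0$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[7/8,\infty)$. For a small constant $\varepsilon>0$, define

$$V_0=\varepsilon S^{1/4},\qquad V(s)=V_0\,\chi(s/S),\qquad u_2=Vg.$$

Then $v_2=\lambda y_2-e^{-3s}F$, where Leibniz's rule gives

$$F=\big(P(D)+\lambda e^{3s}Q(D)\big)u_2=\Big(V\pi_0(w)+\sum_{j=1}^3V^{(j)}\pi_j(w)\Big)g.$$

The polynomials $\pi_j$ are independent of $S$. The degree of $\pi_0$ is at most one, and the other degrees are at most two.

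On the support of $V$ we have $|w|\ge\xi_2e^{3S/4}\ge S$ and $|g|\le|w|^{-3}$. Also $|V^{(j)}|\le CV_0/S$ for $1\le j\le4$. Hence, for all $s\ge0$,

$$|y_2|\le\frac{CV_0}S,\qquad|\dot y_2|\le CV_0,\qquad|F|\le\frac{CV_0}{S^2},\qquad|\dot F|\le\frac{CV_0}S.$$

With $E=e^{-3s}F$, it follows that

$$|\Delta y_2|\le CV_0\min\{h,1/S\},\qquad|\Delta E|\le Ce^{-3r}\frac{V_0}S\min\{h,1/S\}.$$

Moreover,

$$\langle\Delta v_2,\Delta y_2\rangle\ge\ell^2|\Delta y_2|^2-|\Delta E||\Delta y_2|,\qquad |\Delta v_2|^2\le4\ell^2|\Delta y_2|^2+2|\Delta E|^2.$$

Since $V_0^2/S=\varepsilon^2\eta^2$ and $1/S\le\eta$, we obtain

$$\langle\Delta v_2,\Delta y_2\rangle\ge\tfrac14|\Delta v_2|^2-C\varepsilon^2e^{-3r}\eta^2\min\{h,\eta\}^2. \tag{4.7}$$

*The operator.* Fix $\varepsilon$, independently of $S$, so that (4.5) absorbs the last term of (4.7). Adding (4.5)–(4.7) gives $\langle\Delta v,\Delta y\rangle\ge\omega\|\Delta v\|^2$, with $\omega>0$ independent of $S$. As $s\to\infty$, both $y(s)$ and $v(s)$ tend to zero, so the second inequality in (2.3) also holds on $[0,S]$.

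The initial data of $u$ are bounded uniformly in $S$. At $s=S$ we have $\operatorname{Re}w=\xi_2$ and $|w|\ge S$. Therefore

$$|v_2(S)|=e^{-3S}V_0\,|(P(D)g)(S)|\ge c\,e^{-3S}S^{1/4}.$$

Lemma 2.3, with $T=e^S/\vartheta$, gives $W_{\mathcal C}(T)\ge cT^{-3}(\log T)^{1/4}$.

**Part (iv).** On $\mathbb R$, consider

$$U_\varepsilon(z)=\tfrac L3\,z\min\{1,\varepsilon+|z-1|\},\qquad0\le\varepsilon\le1.$$

For $\varepsilon>0$, this operator belongs to $\mathcal Q$ and its only zero is $0$. Start the trajectory at rest at $1$. For $\varepsilon=0$ it is constant. For $\varepsilon=1$ the operator is $Lz/3$, so $\phi_x(T)\to0$ by Section 4.1.

By continuous dependence, for every large $T$ there is $\varepsilon\in(0,1)$ with $\phi_x(T)=1/2$. The residual at that point is at least $L/12$. This completes the proof of Theorem 4.1. ∎

### 4.3 Parameter choices

**Corollary 4.2.** Under Assumption 1.1, the estimate $\|U(\phi_x(t))\|=\mathcal O(t^{-3})$ holds for every trajectory of every $U\in\mathcal C$ if and only if

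$$\frac{\nu_2-3}{\nu_1-\nu_2+2}\ \le\ \xi_1-\xi_2\ \le\ (\nu_2-6)\,\xi_2$$

and at least one of these inequalities is strict. In that case it also holds for every $U\in\mathcal M$.

*Proof.* The two inequalities are equivalent to $\xi_2>0$, $\gamma\ge0$ and $\delta\ge3$. Apply Theorems 3.2 and 4.1, together with Lemma 2.2. ∎

**Example 4.3.** Let $\xi_1=1/2$ and $\xi_2=1/20$. The choice (1.3) is $(\nu_1,\nu_2)=(30,12)$. It gives $W_{\mathcal C}(T)\asymp T^{-3/2}$ and $W_{\mathcal M}(T)\asymp1$.

Now take $\nu_2=15$. For $\nu_1=40$, both orders improve to $T^{-3}$. For $\nu_1=119/3$, both are $T^{-3}(\log T)^{1/4}$. For $\nu_1=39$, some cocoercive operator has an unbounded trajectory.

The next result shows that the condition $\gamma\ge0$ cannot be found by testing linear problems.

**Proposition 4.4.** Let Assumption 1.1 hold, with $\xi_1>\xi_2>0$ and $\delta>3$. Whatever the sign of $\gamma$, every linear $U\in\mathcal M$ satisfies $\|U(\phi_x(t))\|\le Ct^{-3}$ under (2.1).

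*Proof.* Step 1 of Section 4.1 uses admissibility only through (3.2), so it suffices to prove (3.2).

The solution operator of (2.2) is a $3\times3$ matrix of entire functions of $U$. The half-plane form of von Neumann's inequality [10] states that $\|G(U)\|\le\sup_{\operatorname{Re}\lambda\ge0}|G(\lambda)|$ for entire $G$ and a bounded accretive operator $U$. We apply it to the complexification of $U$. It remains to bound the scalar solutions uniformly for $\operatorname{Re}\lambda\ge0$.

Fix a large constant $\Lambda$. As long as $|\lambda|e^{3s}\le\Lambda$, the equation is a perturbation of $P(D)u=0$ by coefficients whose integrals are at most $C\Lambda$. The unperturbed solutions are bounded, so Grönwall's inequality gives a uniform bound on this interval.

Afterwards put $\kappa=\delta+\xi_2\lambda e^{3s}$. Then $\operatorname{Re}\kappa\ge\delta$, $|\kappa|\ge\xi_2\Lambda$ and $|\dot\kappa|\le3|\kappa|$. Equation (4.1) reads $\dot y=-\kappa y+m$. With $\tilde u=\dot u+y/(\xi_2\kappa)$, we obtain

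$$\dot u=\tilde u+e_1,\qquad D\tilde u=-\frac{u+b\tilde u}{\xi_2}+e_2,\qquad D|y|\le-\delta|y|+C(|u|+|\tilde u|)+e_3,$$

where $|e_j|\le C\Lambda^{-1}(|u|+|\tilde u|+|y|)$. Without the errors, the first two equations contract exponentially in some Euclidean norm $\|\cdot\|_*$. Choose $\varepsilon$ small and then $\Lambda$ large. Then $\|(u,\tilde u)\|_*+\varepsilon|y|$ is nonincreasing, which proves the bound. ∎

## 5 The residual along the trajectory

For convex minimization, Hai and Vuong transfer the rate $\mathcal O(t^{-3})$ from $\phi_x$ to $x$ under the conditions

$$0<\xi_2<\tfrac19,\qquad\xi_2+2\sqrt{\xi_2}<\xi_1<4\xi_2+\tfrac13; \tag{5.1}$$

see [6, Theorem 6.2(ii)]. For residuals, no such transfer is possible.

**Theorem 5.1.** Let Assumption 1.1 hold.

(i) If $(\xi_1,\xi_2)\ne(0,0)$, then $\widetilde W_{\mathcal C}(T)\ge cT^{-3/2}$ for large $T$. The examples can be taken in $\mathbb R^3$.

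(ii) If the coefficients are admissible and satisfy (5.1), then $\widetilde W_{\mathcal M}(T)\asymp\widetilde W_{\mathcal C}(T)\asymp T^{-3/2}$.

*Proof.* (i) We claim that there is $w$ with $\operatorname{Re}w>0$ such that $X(w)$ lies outside the compact set

$$\Gamma_w=\{Y(\theta w):0\le\theta\le1\}\cup\{0\}.$$

Since $X(0)=Y(0)=1$ and $Y'(0)\ne0$, the function $Y^{-1}(X(w))/w$ is holomorphic near zero. If the claim fails, this function is real on an open set and hence equals a constant $\theta$. Then $X(w)=Y(\theta w)$, so $Q(3k)\theta^k=1$ for every $k$. This is impossible because $Q$ is a nonconstant polynomial.

Fix such a $w$, and put $\rho=\operatorname{dist}(X(w),\Gamma_w)>0$ and $\lambda=w/T^3$. On a subset of $\mathbb C\times\mathbb R$, prescribe

$$U(z,0)=(\lambda z,0)\quad(z\in\Gamma_w),\qquad U(X(w),0)=\Big(\lambda X(w),\ \rho\sqrt{\tfrac L2\operatorname{Re}\lambda}\Big).$$

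For large $T$ we have $|\lambda|^2\le\frac L2\operatorname{Re}\lambda$. The prescribed map is then $1/L$-cocoercive, because

$$|\lambda|^2d^2+\tfrac L2\rho^2\operatorname{Re}\lambda\le Ld^2\operatorname{Re}\lambda\qquad(d\ge\rho).$$

Extend it to $U\in\mathcal C$ as in Lemma 2.3. The curve $(X(\lambda t^3),0)$ solves (1.2) on $[1,T]$, since its extrapolated points lie in $\Gamma_w\times\{0\}$. The last coordinate of $U(x(T))$ is a positive constant times $T^{-3/2}$.

(ii) We adapt the standard averaging argument for the gap function; see, for example, [9]. By (5.1), $Q(\zeta)=(1+\alpha\zeta)(1+\beta\zeta)$ with $0<\beta<\alpha<1/3$. The kernel

$$k(r)=\frac{e^{-r/\alpha}-e^{-r/\beta}}{\alpha-\beta}$$

is nonnegative. Let $z$ range over a fixed ball, whose radius may enter the constants below. Variation of constants gives

$$u(s)-z=\int_0^sk(s-r)\big(y(r)-z\big)\,dr+\mathcal O(e^{-s/\alpha}).$$

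Put $j(r)=k(s-r)e^{-3r}$. Monotonicity and (3.1) yield

$$\langle U(z),u(s)-z\rangle\le-\int_0^sj(r)\dot{\mathcal E}_z(r)\,dr+Ce^{-s/\alpha}.$$

By (3.2), $\mathcal E_z$ is bounded. Also $|j(r)|+|j'(r)|\le Ce^{-3s}e^{-(1/\alpha-3)(s-r)}$. Integration by parts therefore gives

$$\langle U(z),u(s)-z\rangle\le Ce^{-3s}.$$

Take $z=u(s)-U(u(s))/(2L)$, which lies in a fixed ball by (3.2). By Lipschitz continuity, the left side is at least $\|U(u(s))\|^2/(4L)$. Thus $\|U(x(t))\|\le Ct^{-3/2}$, and (i) supplies the matching lower bound. ∎

## 6 Conclusion

Under Assumption 1.1, the cubic rate of the Hai–Vuong system extends to the residual of all monotone Lipschitz equations exactly for the coefficients in Corollary 4.2. These coefficients lie outside both families analyzed in [6]. The residual must be measured at the extrapolated point, and quasi-cocoercivity alone gives no uniform rate.

The examples for $\gamma<0$ and for the logarithmic corner use infinite-dimensional spaces. We have not determined the corresponding thresholds in a fixed finite dimension, or the exact growth rates for inadmissible coefficients.

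## 7 Appendix

### 7.1 Proof of Lemma 2.4

The $k$th Taylor coefficient of $Y$ is $(-1)^k\prod_{j=1}^kQ(3j)/P(3j)$.

(i) If $\xi_2=0$, its modulus is at most $C^k/(k!)^2$. Thus $Y$ is a nonconstant entire function of order at most $1/2$. If it were bounded on a line, the Phragmén–Lindelöf theorem would make it bounded on both adjacent half-planes. This contradicts Liouville's theorem.

(ii) Write $Q(\zeta)=\xi_2(\zeta+\alpha_1)(\zeta+\alpha_2)$ and $P(\zeta)=\zeta(\zeta+\beta_1)(\zeta+\beta_2)$. All $\alpha_j,\beta_j$ have positive real parts. With $A_j=1+\alpha_j/3$ and $B_j=1+\beta_j/3$,

$$Y(w)={}_2F_2(A_1,A_2;B_1,B_2;-\xi_2w/3),\qquad A_1+A_2-B_1-B_2=-\delta/3.$$

The classical expansion [11, §16.11] gives, as $z\to\infty$ with $-3\pi/4\le\arg z\le-\pi/4$,

$$\frac{\Gamma(A_1)\Gamma(A_2)}{\Gamma(B_1)\Gamma(B_2)}\,{}_2F_2(A_1,A_2;B_1,B_2;z)=e^zz^{A_1+A_2-B_1-B_2}\big(1+\mathcal O(1/z)\big)+\mathcal O\big(|z|^{-\min_j\operatorname{Re}A_j}\log|z|\big).$$

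The logarithm covers the case in which $A_1-A_2$ is an integer. The last term is $o(|z|^{-1})$, and $|e^z|\asymp1$ for $z=-\xi_2w/3$ with $w$ in the given strip. Since $\delta<3$, the first term dominates. ∎

### 7.2 Proof of Lemma 2.5

The derivatives of $\psi$ of any fixed order are bounded uniformly for $\eta\le1$. Hence $\|v(s)\|+\|\dot v(s)\|\le Ce^{(\sigma-3)s}$, which proves (2.7).

Differentiating $\langle u(r),u(s)\rangle=e^{\sigma(r+s)}A(s-r)$ gives, for all real $r,s$,

$$\langle v(r),y(s)\rangle=e^{-3r}e^{\sigma(r+s)}R(s-r),\qquad R=-P(\sigma-D)Q(\sigma+D)A=\sum_{k=0}^5d_kA^{(k)}.$$

The $d_k$ are bounded, and

$$d_0=-p_0\sigma+\mathcal O(\sigma^2),\qquad d_1=p_0+\mathcal O(\sigma),\qquad d_2=\gamma+\mathcal O(\sigma).$$

Since $|\sigma|\le\eta^2$,

$$R(0)=d_0-d_2\eta^2+3d_4\eta^4=-p_0\sigma-\gamma\eta^2+\mathcal O(\eta^4).$$

Choose $K$ so that (2.5) implies $R(0)\ge2\eta^4$. This proves the second inequality in (2.6).

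For the first, write $\langle\Delta v,\Delta y\rangle=e^{(2\sigma-3)r}\Phi(h)$, where

$$\Phi(h)=R(0)\big(1+e^{(2\sigma-3)h}\big)-e^{\sigma h}R(h)-e^{(\sigma-3)h}R(-h).$$

Split $R=d_1A'+B$. The contribution of $d_1A'$ to $\Phi$ is

$$\Phi_1(h)=d_1\eta^2h\,(1-e^{-3h})\,e^{\sigma h}A(h).$$

With $\theta=\eta|h|$, the remainder satisfies

$$|B(h)|\le C_1\eta^2(1+\theta^5)A(h),\qquad|B'(h)|\le C\eta^3,\qquad|B''(h)|\le C\eta^4.$$

Fix $h_0=\max\{1,8C_1/p_0\}$, and then take $\eta_0$ sufficiently small.

*The range $0<h\le h_0$.* Here $\Phi_1(h)\ge c\eta^2h^2$. The contribution of $B$ to $\Phi$ equals

$$B(0)(1-e^{\sigma h})(1-e^{(\sigma-3)h})-e^{\sigma h}\Big[B(h)+B(-h)-2B(0)-(1-e^{-3h})\big(B(-h)-B(0)\big)\Big].$$

Its modulus is at most $C\eta^3h^2$. Thus $\Phi(h)\ge c\eta^2h^2$.

*The range $h\ge h_0$.* We have $d_1(1-e^{-3h})\ge p_0/2$ and $2C_1\le p_0h/4$. Therefore

$$\Phi(h)\ge R(0)+\eta^2e^{\sigma h}A(h)\Big(\frac{p_0\theta}{4\eta}-2C_1\theta^5\Big).$$

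The bracket is negative only if $\theta^4>p_0/(8C_1\eta)$. In that case the last term has modulus at most $2C_1\eta^2\theta^5e^{\theta-\theta^2/2}$, which is less than $\eta^4$ for small $\eta$. Hence $\Phi(h)\ge\eta^4$.

The two ranges together give $\Phi(h)\ge c\eta^2\min\{h,\eta\}^2$. ∎
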